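# Transfinite lower bounds for shrinking projection methods in Banach spaces with the Kadec–Klee property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Cho and Kang proved that a shrinking projection method for quasi-ϕ-nonexpansive mappings and equilibrium problems converges in every uniformly smooth and strictly convex Banach space with the Kadec–Klee property. We measure its worst-case number of steps by the ordinal rank of the tree of runs that have not reached a given residual. For every countable ordinal $\beta\ge1$ we construct such a norm on $\ell_2$, arbitrarily close to the usual one, for which every deterministic method based on values of the mapping has rank at least $\omega^\beta$. The lower bound holds for fixed point problems of Lipschitz mappings with a linear error bound, with accuracy and constants independent of $\beta$. For bounded data and weights bounded away from zero, the shrinking projection method attains this rank up to a finite factor. Under the same restrictions, its rank is countable in every separable space of this class.

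*MSC:* 47H09; 47J25; 46B20

*Keywords:* Quasi-ϕ-nonexpansive mapping; Shrinking projection method; Kadec–Klee property; Ordinal index; Lower bound

## 1. Introduction and preliminaries

Throughout, Banach spaces are real. We call a Banach space $E$ *admissible* if it is uniformly smooth, strictly convex and has the Kadec–Klee property, that is, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

In a uniformly smooth and strictly convex space, the normalized duality mapping $J:E\to E^*$ is a bijection, uniformly continuous on bounded sets. Its inverse is continuous exactly when $E$ has the Kadec–Klee property, and uniformly continuous on bounded sets exactly when $E$ is uniformly convex. A uniformly smooth space is admissible if and only if its dual norm is Fréchet differentiable; see [1,2].

Following Alber [3], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$ and satisfies
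$$\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x),\quad y\in C.\tag{1.1}$$

A mapping $T:C\to C$ is *closed* if its graph is closed. It is *quasi-ϕ-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(z,Tx)\le\phi(z,x)$ for all $z\in F(T)$ and $x\in C$. It is *relatively nonexpansive* if, in addition, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

By an *equilibrium bifunction* we mean a function $f:C\times C\to\mathbb R$ with $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$, upper semicontinuous along segments in $x$, and convex and lower semicontinuous in $y$. Its solution set is $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$.

Matsushita and Takahashi [4] and Takahashi and Zembayashi [5] proved strong convergence of hybrid projection methods in uniformly convex and uniformly smooth spaces. The shrinking projection method of [6] was studied in the same spaces in [7]. In 2010, Qin, Cho and Kang [8] removed uniform convexity.

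**Theorem QCK.** *Let $C$ be a nonempty closed convex subset of an admissible space $E$, $f$ an equilibrium bifunction, and $T_1,\dots,T_N:C\to C$ closed quasi-ϕ-nonexpansive mappings with $\mathcal F=\bigcap_iF(T_i)\cap EP(f)\ne\emptyset$. Let*
$$\begin{cases}x_0\in E,\quad C_1=C,\quad x_1=\Pi_{C_1}x_0,\\ y_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_ix_n\big),\\ u_n\in C,\quad f(u_n,y)+r_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad(y\in C),\\ C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0,\end{cases}\tag{1.2}$$
*where $\alpha_{n,i}\in(0,1)$, $\sum_{i=0}^N\alpha_{n,i}=1$, $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $i\ge1$, and $\inf_nr_n>0$. Then $x_n\to\Pi_{\mathcal F}x_0$.*

Related theorems weaken uniform smoothness [9,10] or enlarge the class of mappings [11,12]. These results are qualitative. In a uniformly convex space, however, the proof of Theorem QCK also bounds the number of steps needed to make $\|x_n-T_ix_n\|\le\varepsilon$.

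**Question 1.1.** Can Theorem QCK be supplemented by a bound on the number of steps? Does it help to change the method, to assume more about the mappings, or to revise the bound during the run?

To cover all such bounds at once, we use ordinals. The *rank* of a node $h$ in a tree of finite sequences is the supremum of $\operatorname{rank}(h')+1$ over its children $h'$. It is $\infty$ if $h$ lies on an infinite branch. The rank of a tree is that of its root. Thus a tree has rank at most $\theta$ exactly when it has a *countdown*: a labelling by ordinals $\le\theta$ that strictly decreases along branches.

Let $\mathcal K$ be a class of mappings $T:E\to E$. A *method* $\mathcal A$ chooses each point $x_n$ as an arbitrary function of $Tx_1,\dots,Tx_{n-1}$. It may use full knowledge of $E$ and $\mathcal K$. Its *failure tree* consists of the histories $(Tx_1,\dots,Tx_n)$, with $n\ge0$ and $T\in\mathcal K$, such that
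$$\|x_i-Tx_i\|>\varepsilon\quad(1\le i\le n).$$
We denote its rank by $\operatorname{rk}(\mathcal A,\mathcal K,\varepsilon)$. A finite rank is the usual worst-case number of unsuccessful evaluations. A bound that may be revised a fixed number of times gives rank below $\omega^2$.

Let $\mathcal Q(E)$ consist of the closed quasi-ϕ-nonexpansive self-mappings of $E$ with a fixed point $z$ satisfying $\|z\|\le1$. Let $\mathcal Q_L(E)$ consist of those for which, moreover,
$$\|Tx-Ty\|\le L\|x-y\|,\qquad\|x-z\|\le L\|x-Tx\|\qquad(x,y\in E).\tag{1.3}$$
These mappings are relatively nonexpansive, and their residual is comparable to the distance from the unique fixed point.

In this paper we answer Question 1.1 negatively. For each countable $\beta\ge1$ we construct an admissible space in which every method has rank at least $\omega^\beta$ on $\mathcal Q_L(E)$, with $L$ and $\varepsilon$ independent of $\beta$. We also bound the rank of (1.2), for normalized data, in every admissible space. The two bounds agree in our examples up to a finite factor.

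Pischke and Kohlenbach [13] obtained effective rates for Bregman iterations from uniform moduli of the geometry. In the negative direction, arbitrarily slow convergence [14] and noncomputable rates [15] are known. They concern the distance to the limit in Hilbert spaces, where a small residual can still be reached in a bounded number of steps. The closest geometric result we know is that of Bossard, Godefroy and Kaufman [16]: the locally uniformly convex norms on an infinite-dimensional separable space form a complete coanalytic set. It shows that such norms can encode well-foundedness, but gives no bounds for methods.

Ordinal countdowns appear in learning theory [17], and our index is in the spirit of Szlenk's [18]. Our lower bound uses a resisting oracle [19] that reveals one coordinate at a time, as in [20].

We need the following lemmas. Hilbert norms are written $|\cdot|$, and $B(\xi,r)$ is an open ball.

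**Lemma 1.2** ([21], [8, Lemma 1.9]). *Let $E$ be admissible and $R>0$. There is a continuous strictly increasing convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
$$\Big\|\sum_i\alpha_iJx_i\Big\|^2\le\sum_i\alpha_i\|x_i\|^2-\alpha_j\alpha_k\,g(\|Jx_j-Jx_k\|)$$
*for every finite convex combination with $\|x_i\|\le R$ and all $j\ne k$.*

Taking two terms and letting one weight tend to zero gives
$$g(\|Jx-Jy\|)\le\phi(x,y),\qquad\|x\|,\|y\|\le R.\tag{1.4}$$

**Lemma 1.3** ([22]). *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.*

**Lemma 1.4.** *Let $\rho\ge0$ be a $1$-Lipschitz function on a Hilbert space with $\rho(cp)=|c|\rho(p)$ for $c\in\mathbb R$. There is a function $\lambda$ with $4$-Lipschitz gradient such that*
$$\lambda(cp)=c^2\lambda(p),\qquad\tfrac12\rho^2\le\lambda\le2\rho^2,\qquad|\nabla\lambda|\le4\rho .$$

**Proof.** We use the regularization of Lasry and Lions [23]:
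$$\lambda_0(y)=\inf_v\{\rho(v)^2+|y-v|^2\},\qquad\lambda(p)=\sup_y\{\lambda_0(y)-2|p-y|^2\}.$$
Homogeneity is clear, and the bounds on $\lambda$ follow from $\rho(y)^2\le2\rho(v)^2+2|y-v|^2$. The function $\lambda+2|\cdot|^2$ is convex. Since $\lambda_0-|\cdot|^2$ is concave, so is
$$\lambda(p)-2|p|^2=\sup_y\{\lambda_0(y)-|y|^2-|y-2p|^2\}.$$
Hence $\nabla\lambda$ exists and is $4$-Lipschitz. As $\lambda\ge0$, this gives $|\nabla\lambda|^2\le8\lambda\le16\rho^2$. □

Next we measure how far $J^{-1}$ is from being uniformly continuous. Let $E$ be admissible, $\varepsilon>0$ and $D=\{\xi\in E^*:\|\xi\|\le3\}$. The function
$$d_0(\xi)=\sup\{r\in(0,1]:\operatorname{diam}J^{-1}(B(\xi,r))\le\varepsilon\}$$
is positive and $1$-Lipschitz on $E^*$. For ordinals $\gamma>0$ and $\xi\in D$, put
$$d_\gamma(\xi)=\sup_{\gamma'<\gamma}\ \sup_{\eta>0}\ \min\big\{1,\operatorname{dist}(\xi,\{\xi'\in D:d_{\gamma'}(\xi')<\eta\})\big\},$$
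where the distance to the empty set is $\infty$. These functions are $1$-Lipschitz and nondecreasing in $\gamma$. By definition,
$$d_\gamma(\xi)<\delta\le1,\quad\gamma'<\gamma\quad\Longrightarrow\quad\inf_{D\cap B(\xi,\delta)}d_{\gamma'}=0.\tag{1.5}$$
Let $\operatorname{ind}(E,\varepsilon)$ be the least $\gamma$ with $\inf_Dd_\gamma>0$.

**Lemma 1.5.** *The ordinal $\operatorname{ind}(E,\varepsilon)$ exists, and it is countable if $E$ is separable. It vanishes for all $\varepsilon$ exactly when $E$ is uniformly convex.*

**Proof.** By monotonicity, $d_{\gamma+1}=d_\gamma$ for some $\gamma$. If $E$ is separable, then $\gamma$ can be taken countable, by considering a countable dense subset of $D$.

Suppose $\inf_Dd_\gamma=0$. By (1.5) we can choose $\xi_k\in D$ with $d_\gamma(\xi_k)<2^{-k}$ and $\|\xi_{k+1}-\xi_k\|<2^{-k}$. Then $d_0$ vanishes at $\lim\xi_k$, a contradiction. The last assertion restates the uniform continuity of $J^{-1}$ on bounded sets. □

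The last lemma concerns the tree from which our norms are built. Fix a countable ordinal $\beta\ge1$. For $0<\theta\le\omega^\beta$, choose ordinals $\theta[n]$, $n\ge1$, as follows.

- If $\theta$ is a successor, every $\theta[n]$ is its predecessor.
- Otherwise write $\theta=\theta_0+\omega^\tau$, where $\omega^\tau$ is the last summand of the Cantor normal form. Choose $\theta_0<\theta[1]<\theta[2]<\cdots$ with supremum $\theta$.

Then $\sup_n(\theta[n]+1)=\theta$, and
$$\omega^\gamma\mu<\theta<\omega^\gamma(\mu+1)\quad\Longrightarrow\quad\theta[n]\ge\omega^\gamma\mu.\tag{1.6}$$

Let $\mathcal T$ be the countable tree whose root $\varnothing$ has label $o(\varnothing)=\omega^\beta$, and in which a node with label $\theta>0$ has children with labels $\theta[1],\theta[2],\dots$. It has no infinite branch. Its leaves have label $0$, and their parents have label $1$. We write $u\preceq s$ if $u$ lies on the path from the root to $s$.

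Choose $w(\theta)>0$ for $0<\theta\le\omega^\beta$ with $w(1)=1$ and $\sum_\theta w(\theta)^2\le2$. Put $l_\varnothing=1$, and $l_u=w(o(s))$ if $u$ is a child of $s$. For $p\in\ell_2(\mathcal T)$ and $o(s)>0$, define
$$M_s(p)=\frac12\max\Big\{\frac{w(o(s))|p|}{6},\ \max_{\varnothing\prec u\preceq s}\Big(\frac{l_u|p|}{6}-|p_u|\Big)\Big\},$$
omitting the inner maximum when $s=\varnothing$. For $\gamma\le\beta$, let
$$\rho_\gamma(p)=\inf\{M_s(p):o(s)=\omega^\gamma\mu\text{ for some }\mu>0\}.$$
These functions are nonnegative, absolutely homogeneous and $1$-Lipschitz, and
$$\rho_\gamma(p)\le\rho_\beta(p)=w(\omega^\beta)|p|/12\le|p|/12.\tag{1.7}$$

**Lemma 1.6.** *Let $0<\gamma\le\beta$ and $\delta>0$. If $\inf_{|y-p|\le\delta}\rho_{\gamma'}(y)=0$ for all $\gamma'<\gamma$, then $\rho_\gamma(p)\le2\delta$. Moreover, $\rho_0(p)>0$ for every $p\ne0$.*

**Proof.** By (1.7) we may assume $|p|>2\delta$. Choose a nondecreasing sequence $\gamma_k$ with $\sup_k(\gamma_k+1)=\gamma$. There are points $y_k$ with $|y_k-p|\le\delta$ and nodes $s_k$, with $o(s_k)$ a nonzero multiple of $\omega^{\gamma_k}$, such that $M_{s_k}(y_k)\to0$. Since $|y_k|\ge\delta$, we have $w(o(s_k))\to0$. We may therefore assume that the labels $o(s_k)$ are distinct and that $M_{s_k}(p)\le3\delta/2$.

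The set $\{\varnothing\}\cup\{u:|p_u|>\delta\}$ is finite. Along a subsequence, its last element on the path to $s_k$ is a fixed node $s$. If $s\preceq v\prec s_k$ and $u$ is the child of $v$ on this path, then
$$w(o(v))|p|/12\le M_{s_k}(p)+|p_u|/2\le2\delta .$$
The other terms of $M_v$ occur in $M_{s_k}$. Hence $M_v(p)\le2\delta$ whenever $s\preceq v\preceq s_k$.

The labels of these nodes are nonzero, so it suffices to show that one of them is a multiple of $\omega^\gamma$. Suppose not, and write $o(s)=\omega^\gamma\mu+\nu$ with $0<\nu<\omega^\gamma$. By (1.6), $o(s_k)=\omega^\gamma\mu+\nu_k$ with $\nu_k\le\nu$, and $\nu_k$ is a multiple of $\omega^{\gamma_k}$. Choose integers $j,n$ with $\nu<\omega^{\gamma_j}n$. For $k\ge j$ there are at most $n$ possible values of $\nu_k$, although the labels are distinct. This is a contradiction.

Finally, if $\rho_0(p)=0$, the first assertion and induction give $\rho_\beta(p)=0$. Thus $p=0$. □

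## 2. Main results

**Theorem 2.1.** *Let $0<\kappa\le1/64$. There is $L=L(\kappa)$ with the following property. For every countable ordinal $\beta\ge1$ there is a space $E_\beta=(\ell_2,\|\cdot\|)$ such that:*

(a) *$E_\beta$ is admissible, $\|x\|\le|x|\le(1+2\kappa)\|x\|$, and $|Jx-Jy|\le2|x-y|$;*

(b) *$\operatorname{ind}(E_\beta,\varepsilon)\le\beta$ for every $\varepsilon>0$;*

(c) *$\operatorname{rk}(\mathcal A,\mathcal Q_L(E_\beta),\varepsilon)\ge\omega^\beta$ for every method $\mathcal A$ and every $0<\varepsilon\le\kappa/20$.*

**Proof.** First, we construct the dual norm. Let $H=\ell_2(\mathcal T)\oplus\ell_2$, identified with its dual, and let $(e_u)$ be the unit vectors of $\ell_2(\mathcal T)$. Apply Lemma 1.4 to $\rho=\rho_0$. By Lemma 1.6 and (1.7), $0<\lambda(p)\le|p|^2/72$ for $p\ne0$. For $\xi=(p,q)\in H$, put
$$\Phi(\xi)=(\lambda(p)+|q|^2,\ p_\varnothing q)\in\mathbb R\oplus\ell_2,\qquad\Psi(\xi)=\tfrac12|\xi|^2+\kappa|\Phi(\xi)|.\tag{2.1}$$

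The inner product of $\Phi$ with any unit vector has a $5$-Lipschitz gradient. Taking a supremum shows that $|\Phi|+\frac52|\cdot|^2$ is convex, and hence so is $\Psi-\frac14|\cdot|^2$. Also, $\Psi(c\xi)=c^2\Psi(\xi)$ and $|\Phi(\xi)|\le2|\xi|^2$. Therefore $\|\xi\|_*=\sqrt{2\Psi(\xi)}$ is a norm, with
$$|\xi|\le\|\xi\|_*\le(1+2\kappa)|\xi|.$$

Let $E_\beta$ be $H$ with the norm dual to $\|\cdot\|_*$. Then $\frac12\|\cdot\|^2$ is the convex conjugate of the $\frac12$-strongly convex function $\Psi$. Its gradient $J$ is thus $2$-Lipschitz, and $E_\beta$ is uniformly smooth.

Since $\Phi$ vanishes only at $0$, the dual norm is Fréchet differentiable away from $0$. This proves (a). Writing $\Phi/|\Phi|=(\hat\Phi_1,\hat\Phi_2)$, we have
$$J^{-1}\xi=\nabla\Psi(\xi)=\xi+\kappa\big(\hat\Phi_1\nabla\lambda(p)+\langle\hat\Phi_2,q\rangle e_\varnothing,\ 2\hat\Phi_1q+p_\varnothing\hat\Phi_2\big).\tag{2.2}$$

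Next, we prove (b). We claim that for $\gamma\le\beta$ and $\xi_k=(p_k,q_k)\in D$,
$$d_\gamma(\xi_k)\to0\quad\Longrightarrow\quad\rho_\gamma(p_k)\to0\ \text{ and }\ q_k\to0.\tag{2.3}$$
The mapping $\Phi$ is Lipschitz on bounded sets. By (2.2), $J^{-1}$ is Lipschitz on bounded sets where $|\Phi|$ is bounded away from zero. Hence $d_0(\xi_k)\to0$ forces $\Phi(\xi_k)\to0$. This proves the case $\gamma=0$, and the assertion about $q_k$ for every $\gamma$.

If $\gamma>0$ and $d_\gamma(p,q)<\delta\le1$, then (1.5), the induction hypothesis and Lemma 1.6 give $\rho_\gamma(p)\le2\delta$. This proves (2.3). For $\gamma=\beta$, (2.3) and (1.7) give $\xi_k\to0$, which is incompatible with $d_\beta(\xi_k)\to0$ because $d_0(0)>0$. Thus $\inf_Dd_\beta>0$.

Now we construct a mapping $T_t$ for each leaf $t$. It will combine a step towards the solution in the first component with a displacement of fixed size in the second.

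For $p_\varnothing=1$, $|p|\le3$ and $|v|\le1$, put
$$G(p,v)=J^{-1}(p,\lambda(p)v).$$
Here $\lambda(p)\le1/8$ and
$$\Phi(p,\lambda(p)v)=\lambda(p)\,(1+\lambda(p)|v|^2,\ v),\tag{2.4}$$
where the last vector has norm in $[1,2]$. The factor $\lambda(p)$ cancels in $\Phi/|\Phi|$. By (2.2), $G$ is therefore bounded and Lipschitz with absolute constants. Its second component is $cv$ for a scalar $c=c(p,v)\ge\kappa/2$.

By Lemma 1.3 there is a Lipschitz mapping $V$ from $\ell_2$ to its unit sphere with $V(b)=-b/|b|$ for $|b|\ge\kappa/8$. Considering $|b|\ge\kappa/8$ and $|b|<\kappa/8$ separately, we get
$$|b-cV(b)|\ge\kappa/8\qquad(b\in\ell_2,\ c\ge\kappa/4).\tag{2.5}$$

Let $\varnothing=t_0\prec\cdots\prec t_m=t$ be the path to a leaf, and write $l_j=l_{t_j}$. Then $l_0=l_m=1$. Since the labels on the path are distinct, the vector
$$p^t=\sum_{j=0}^ml_je_{t_j}$$
satisfies $|p^t|^2\le3$. For $p\in\ell_2(\mathcal T)$, let $\bar p$ be its Hilbert projection onto the closed ball of radius $2$, and write $\bar p_j=\bar p_{t_j}$. Put
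$$h_0=h_1=3,\qquad h_j=\max\{0,|\bar p_{j-1}|-l_{j-1}/4\}\quad(2\le j\le m).$$
Obtain $S_0p$ from $\bar p$ by replacing each $\bar p_j$, $0\le j\le m$, with the point of $[\bar p_j-h_j,\bar p_j+h_j]$ nearest to $l_j$. Set
$$\chi(p)=\min\{1,\max\{0,2-4|\bar p_m|\}\},\qquad Sp=\chi(p)S_0p+(1-\chi(p))p^t .$$

The mapping $S_0$ is $2$-Lipschitz, $\chi$ is $4$-Lipschitz and $|S_0p-p^t|\le4$. Hence $S$ is $18$-Lipschitz. Also $(Sp)_\varnothing=1$. Each coordinate of $Sp$ lies between the corresponding coordinates of $\bar p$ and $p^t$. Consequently $|Sp|\le3$, $|Sp-p^t|\le4$, and
$$|Sp-p^t|^2\le|p-p^t|^2-|p-\bar p|^2-|\bar p-Sp|^2.\tag{2.6}$$

We also need the estimate
$$\chi(p)>0\quad\Longrightarrow\quad|\bar p-Sp|\ge\max\{\rho(Sp),\rho(p^t)\}.\tag{2.7}$$
Indeed, if $\chi(p)>0$, there is a least $k\in\{1,\dots,m\}$ with $\bar p_k<l_k/2$. Put $l=\min_{1\le j\le k}l_j$. Then $h_k\ge l/4$, so the coordinate $t_k$ moves by at least $l/4$. For $1\le j<k$, the coordinate $t_j$ of both $Sp$ and $p^t$ is at least $l_j/2$. At both points, therefore, $M_{t_i}\le l_{i+1}/4$ for $0\le i<k$. Thus $\rho\le l/4$ there, which proves (2.7).

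For $x\in E_\beta$, let $b$ be the second component of $x$, write $Jx=(p,q)$, and define
$$T_tx=G\big(Sp,\chi(p)V(b)\big),\qquad z=G(p^t,0)=(p^t+\kappa\nabla\lambda(p^t),0).$$
The Lipschitz constant of $T_t$ is bounded in terms of $\kappa$ alone. If $\chi(p)=0$, then $T_tx=z$. Since $Jz=(p^t,0)$, we have $T_tz=z$ and $\|z\|\le2$.

Next, we show that $\phi(z,T_tx)\le\phi(z,x)$. We may assume $\chi(p)>0$. Up to an additive constant independent of $x$, the quantity $\phi(z,x)$ equals
$$|p-p^t|^2+|q|^2+2\kappa|\Phi(p,q)|-2\kappa\langle\nabla\lambda(p^t),p\rangle .$$
Put $\Delta=|p-\bar p|+|\bar p-Sp|$. Lemma 1.4 and (2.7) give $\lambda(Sp)\le2\Delta^2$ and $|\nabla\lambda(p^t)|\le4\Delta$. Using (2.4), (2.6) and $\lambda(Sp)\le1/8$, we obtain
$$\begin{aligned}\phi(z,T_tx)-\phi(z,x)&\le-\tfrac12\Delta^2+\lambda(Sp)^2+4\kappa\lambda(Sp)+2\kappa|\nabla\lambda(p^t)|\Delta\\&\le\big(-\tfrac12+\tfrac14+16\kappa\big)\Delta^2\le0.\end{aligned}$$

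Next, we show that
$$\chi(p)>0\quad\Longrightarrow\quad|x-T_tx|\ge\kappa/8.\tag{2.8}$$
If $\chi(p)\ge1/2$, apply (2.5) to the second component. If $0<\chi(p)<1/2$, the coordinate $t_m$ shows that $|\bar p-Sp|\ge1/4$. Then (2.6) and $|Sp-p^t|\le4$ give
$$2|x-T_tx|\ge|p-Sp|\ge\sqrt{16+1/16}-4>1/129>\kappa/4.$$

Thus, for every $x$, either $T_tx=z$ or $|x-T_tx|\ge\kappa/8$. Since $G$ is bounded, the error bound in (1.3) follows, with a constant depending only on $\kappa$. In particular, $F(T_t)=\{z\}$. Hence all the mappings $x\mapsto\frac12T_t(2x)$ belong to $\mathcal Q_L(E_\beta)$ for a suitable $L=L(\kappa)$.

Finally, we prove (c). By rescaling, it suffices to treat the family $\{T_t\}$ at accuracy $\kappa/10$.

Call a node $u$ *quiet* for $x$ if $|p_u|\le l_u/4$, where $Jx=(p,q)$. The children of a node have a common value of $l_u$. Therefore all but finitely many of them are quiet for any given finite set of points.

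Suppose $1\le n\le m$ and $t_n,\dots,t_m$ are quiet for $x$. Then $\chi(p)=1$ and $h_j=0$ for $j>n$. Hence $T_tx$ depends only on $x$ and $t_n$; denote it by $A(t_n,x)$. By (2.8),
$$\|x-A(t_n,x)\|>\kappa/10.$$

Fix a method. A *position* consists of a path $t_0\prec\cdots\prec t_n$ from the root and a history
$$h=(A(t_1,x_1),\dots,A(t_n,x_n)),$$
where the $x_i$ are chosen by the method and $t_j$ is quiet for $x_1,\dots,x_j$ whenever $1\le j\le n$. The path can be extended to a leaf $t$ through nodes quiet for $x_1,\dots,x_n$. Then $T_t$ produces $h$, so $h$ belongs to the failure tree.

We show by induction on $o(t_n)$ that $\operatorname{rank}(h)\ge o(t_n)$. Let $\theta=o(t_n)>0$, and let $x_{n+1}$ be the next point of the method. For all large $k$, the $k$th child of $t_n$ is quiet for $x_1,\dots,x_{n+1}$ and so extends the position. Hence $\operatorname{rank}(h)\ge\theta[k]+1$ for all large $k$, and $\operatorname{rank}(h)\ge\theta$. The empty history therefore has rank at least $\omega^\beta$. □

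We now turn to arbitrary admissible spaces. Fix $N$ and $a>0$. Call an instance of Theorem QCK *normalized* if $\|x_0\|\le1$, the set $\mathcal F$ meets the closed unit ball, and all $\alpha_{n,i}\ge a$. Every instance has this form after rescaling, for some $a$.

Let $\mathcal R(E,\varepsilon)$ be the tree consisting of a root and all finite records
$$\big(x_0;\ (x_j,u_j,T_1x_j,\dots,T_Nx_j)_{1\le j\le n}\big),\qquad n\ge1,$$
of normalized instances such that
$$\max\{\|x_j-u_j\|,\|x_j-T_1x_j\|,\dots,\|x_j-T_Nx_j\|\}>\varepsilon\quad(1\le j\le n).$$

**Theorem 2.2.** *Let $E$ be admissible and $\varepsilon>0$.*

(a) *The rank of $\mathcal R(E,\varepsilon)$ is at most $\omega^{\operatorname{ind}(E,\varepsilon)}\cdot k$ for an integer $k=k(E,a,\varepsilon)$. In particular, it is countable if $E$ is separable.*

(b) *Every method satisfies $\operatorname{rk}(\mathcal A,\mathcal Q(E),\varepsilon/6)\ge\operatorname{ind}(E,\varepsilon)$.*

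**Proof.** First, consider one normalized instance, and take $z\in\mathcal F$ with $\|z\|\le1$. Put $c_n=\phi(x_n,x_0)$. Since $\mathcal F\subset C_n$, (1.1) gives
$$0\le c_n\le4,\qquad\phi(x_m,x_n)\le c_m-c_n\quad(m\ge n).$$
Thus $\|x_n\|\le3$. Take $g$ from Lemma 1.2 with $R=5$. The points $u_n$ and $T_ix_n$ have norm at most $5$, and, as in [8, (2.8)],
$$\phi(z,u_n)\le\phi(z,y_n)\le\phi(z,x_n)-a^2g(\|Jx_n-JT_ix_n\|).$$

Suppose $c_{n+1}-c_n\le\delta$. Then $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)\le\delta$, so (1.4) gives $\|Jx_n-Ju_n\|\le2g^{-1}(\delta)$. Moreover,
$$\phi(z,x_n)-\phi(z,u_n)\le10\|Jx_n-Ju_n\|.$$
With $\sigma(\delta)=2g^{-1}(\delta)+g^{-1}(20a^{-2}g^{-1}(\delta))$, we obtain
$$\|Jx_n-Ju_n\|\le\sigma(\delta),\qquad\|Jx_n-JT_ix_n\|\le\sigma(\delta).\tag{2.9}$$
Similarly,
$$m\ge n,\quad c_m-c_n\le\delta\quad\Longrightarrow\quad\|Jx_m-Jx_n\|\le\sigma(\delta).\tag{2.10}$$
Note that $\sigma(\delta)\to0$ as $\delta\to0$.

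For a record $s$ of length $n$, put $c(s)=c_n$ and $\xi(s)=Jx_n\in D$. Let $R(s,\delta)$ be the rank of $s$ in the tree of records $s'\succeq s$ with $c(s')\le c(s)+\delta$. For an ordinal $\theta$ and an integer $k\ge1$,
$$R(s',\delta/k)<\theta\text{ for all such }s'\quad\Longrightarrow\quad R(s,\delta)<\theta\cdot(k+1).\tag{2.11}$$
To see this, put $j(s')=\lfloor k(c(s)+\delta-c(s'))/\delta\rfloor$. Let $r(s')$ be the rank of $s'$ among its extensions with the same value of $j$. Then $r(s')<\theta$, and $\theta\cdot j(s')+r(s')$ is a countdown.

Next, we prove by induction on $\gamma$ that
$$R(s,\delta)\ge\omega^\gamma\quad\Longrightarrow\quad d_\gamma(\xi(s))\le\sigma(\delta).\tag{2.12}$$
For $\gamma=0$, the record $s$ has an extension with $c_{n+1}-c_n\le\delta$. One of $u_n,T_1x_n,\dots,T_Nx_n$ is more than $\varepsilon$ away from $x_n$, so (2.9) gives the claim.

Let $\gamma>0$, $\gamma'<\gamma$ and $k\ge1$. By (2.11), there is $s'\succeq s$ with $c(s')\le c(s)+\delta$ and $R(s',\delta/k)\ge\omega^{\gamma'}$. The induction hypothesis and (2.10) give
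$$d_{\gamma'}(\xi(s'))\le\sigma(\delta/k),\qquad\|\xi(s')-\xi(s)\|\le\sigma(\delta).$$
Since $k$ and $\gamma'$ are arbitrary, (2.12) follows.

Now take $\gamma=\operatorname{ind}(E,\varepsilon)$ and choose $k$ with $\sigma(4/k)<\inf_Dd_\gamma$. By (2.12), $R(s,4/k)<\omega^\gamma$ for every record $s$. By (2.11) with $\delta=4$, the whole tree has rank at most $\omega^\gamma\cdot(k+1)$. Together with Lemma 1.5, this proves (a).

Finally, we prove (b). By rescaling, we may use fixed points of norm at most $3$ and accuracy $\varepsilon/2$. Consider lists $h$ of answers $v_1,\dots,v_n$ to the method's points $x_1,\dots,x_n$, with $\|x_i-v_i\|>\varepsilon/2$ and equal answers at equal points. Put
$$U(h)=\{\xi\in E^*:\phi(J^{-1}\xi,v_i)<\phi(J^{-1}\xi,x_i)\text{ for all }i\}.$$

If $U(h)\cap D$ contains a point $Jz$, then $h$ belongs to the failure tree. Indeed, for the distinct $x_i$, choose continuous functions $\chi_i:E\to[0,1]$ with $\chi_i(x_i)=1$ and with disjoint supports contained in $\{y:\phi(z,v_i)<\phi(z,y)\}$. The continuous mapping
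$$Ty=J^{-1}\Big(Jz+\sum_i\chi_i(y)(Jv_i-Jz)\Big)$$
fixes $z$ and produces $h$. Convexity of $\phi(z,J^{-1}\cdot)$ gives $\phi(z,Ty)<\phi(z,y)$ for $y\ne z$. So $F(T)=\{z\}$ and $T$ is quasi-ϕ-nonexpansive.

Call $h$ *$\gamma$-good* if there are $r>0$ and $\xi_k\in D$ with $d_\gamma(\xi_k)\to0$ and $B(\xi_k,r)\subset U(h)$. We show by induction that such a history has rank at least $\gamma+1$.

Let $x$ be the next point. Since $d_0(Jx)>0$, the numbers $\|\xi_k-Jx\|$ are eventually bounded away from zero. By (1.4) and $\phi(y,v)\le2\|y-v\|\|Jy-Jv\|$, there is $0<r'<\min\{1,r/2\}$ such that, for large $k$,
$$\phi(y,v)<\phi(y,x)\quad\text{whenever }Jy,Jv\in B(\xi_k,2r').$$
Fix such a $k$ with $d_\gamma(\xi_k)<r'$. Then $J^{-1}(B(\xi_k,r'))$ has diameter greater than $\varepsilon$, so it contains a point $v$ with $\|x-v\|>\varepsilon/2$.

Answer with $v$, or with the old answer if $x$ has occurred before. The new history $h'$ satisfies $B(\xi_k,2r')\subset U(h')$, so it lies in the failure tree. By (1.5), it is $\gamma'$-good for every $\gamma'<\gamma$. Thus $\operatorname{rank}(h')\ge\gamma$, which completes the induction. The empty history is $\gamma$-good for every $\gamma<\operatorname{ind}(E,\varepsilon)$, and (b) follows. □

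Let $\mathcal A_0$ be the method (1.2) with $N=1$, $C=E$, $f=0$, $x_0=0$ and both weights equal to $1/2$. Its failure tree embeds in $\mathcal R(E,\varepsilon)$, so the two theorems give matching bounds.

**Corollary 2.3.** *Let $E_\beta$, $\kappa$ and $L$ be as in Theorem 2.1, and let $0<\varepsilon\le\kappa/20$. Then $\operatorname{ind}(E_\beta,\varepsilon)=\beta$, and for some integer $k$,*
$$\omega^\beta\le\min_{\mathcal A}\operatorname{rk}(\mathcal A,\mathcal Q_L(E_\beta),\varepsilon)\le\operatorname{rk}(\mathcal A_0,\mathcal Q(E_\beta),\varepsilon)\le\omega^\beta\cdot k.$$
*At this accuracy, the supremum of the ranks of $\mathcal A_0$ over separable admissible spaces is exactly the first uncountable ordinal, and it is not attained.*

The case $\beta=2$ already rules out step bounds with a fixed number of revisions.

**Corollary 2.4.** *Let $\mathcal A$ be any method on $\mathcal Q_L(E_2)$, $0<\varepsilon\le\kappa/20$ and $m\ge0$ an integer. There is no integer-valued function $P$ on its failure tree that satisfies $P(h)\ge\operatorname{length}(h)$ and changes at most $m$ times along each branch.*

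**Proof.** Let $j(h)$ be the number of changes up to $h$. Then $\omega\cdot(m-j(h))+(P(h)-\operatorname{length}(h))$ would be a countdown starting below $\omega^2$. □

**Remark 2.5.** In a Hilbert space, for $T\in\mathcal Q_L$, the iteration $x_{n+1}=(x_n+Tx_n)/2$ satisfies
$$|x_{n+1}-z|^2\le\Big(1-\frac1{4L^2}\Big)|x_n-z|^2.$$
Thus an arbitrarily small change of norm, with $L$ and $\varepsilon$ depending on its size, replaces linear convergence on the class (1.3) by an arbitrarily large countable rank. Since our mappings are Lipschitz and relatively nonexpansive, the lower bound also applies in the settings of [9,10].

**Remark 2.6.** By (2.9), at one of the first $n$ steps of a normalized instance all the dual residuals $\|Jx_j-Ju_j\|$ and $\|Jx_j-JT_ix_j\|$ are at most $\sigma(4/n)$. The transfinite cost therefore arises in passing from $E^*$ back to $E$, which is where [8] uses the Kadec–Klee property.

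Our lower bounds concern the fixed point part of Theorem QCK; we claim none for the equilibrium problem alone. We also do not determine, for an arbitrary admissible space, where the optimal rank lies between the bounds of Theorem 2.2.
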